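# Placebo-Border Confidence Intervals for Effect Curve Contrasts: Finite-Sample Coverage under Stationarity and Oracle Length under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluations often ask how an effect changes with distance from the edge of the treated area. The data usually come from one city, yet standard intervals for such effect curves require outcomes to be independent or their correlation to decay. We construct a randomized confidence interval for the difference between two points on the curve that requires neither. The study region must enclose the relevant distance contours, and the analyst must bound two derivatives of the curve and the sampling error of any covariate adjustment. The interval then has nominal coverage in finite samples whenever unit locations and residual trends form a stationary process, with no mixing, moment, or Gaussian condition.

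This protection is asymptotically free when locations are Poisson and residuals are independent noise plus a weakly dependent Gaussian field. With many small placebo displacements of the border, the interval's length is arbitrarily close, in ratio, to that of the bias-aware local linear interval computed from the true covariance. This holds if the contours have no flat pieces, and for all enclosed cities if isotropy is also assumed. We also prove that no such result is possible for a straight border, for the level of the curve against one distant control city, or for the slope of a linear model at high confidence levels.

## 1 Introduction

Local policies rarely affect all units equally. The effect of a city's excise tax on a store, for instance, depends on how far customers must travel to avoid the tax. Hettinger, Lee and Mitra (2024a) formalized this dependence as a causal effect curve in a difference-in-differences (DiD) design and gave a multiply robust estimator of it. Their main empirical finding is a contrast: the effect of the Philadelphia beverage tax differs by about 12 percentage points between distances of two and five miles. Their intervals treat stores as independent. They name uncertainty under spatial correlation as an open problem, and note that the robustness of their intervals to misspecified models is unproven.

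Spatial correlation matters especially for this exposure. Units with the same dose lie along one contour of the map, so a shock affecting part of the city can resemble a dose effect. A single city also gives little information about how far such shocks extend.

Existing methods address the problem by restricting the dependence. Debiased intervals for effect curves assume independent units (Takatsu and Westling, 2025). Spatial sandwich estimators (Conley, 1999) and the block bootstrap of Hettinger et al. (2024b) need correlation to decay. Müller and Watson (2022) calibrate intervals to a chosen worst-case Gaussian model, and Pötscher and Preinerstorfer (2018) control test size in finite-dimensional regressions with stationary Gaussian errors.

Random shift tests avoid a covariance model (Lotwick and Silverman, 1982). Their usual spatial versions are not exact (Mrkvička et al., 2021), and a recent extension to regression is justified asymptotically (Wi et al., 2026). Harris (2020) proved finite-sample validity of a time shift test under stationarity alone, but for a null hypothesis of complete independence and with a loss of a factor of two in the level. An effect curve adds a further difficulty. Every shifted contour runs through treated territory, so every placebo estimate is contaminated by the unknown curve.

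In this work we remove the contamination by using the geometry of the map. A closed contour must cross its own small translates. The true and shifted doses therefore form a connected two-way layout, in which functions of one dose can be estimated while functions of the other are differenced away. This leads to an interval that is valid for every stationary law and, under weak dependence, asymptotically as short as if the covariance were known. To our knowledge, no earlier interval for an effect curve has both properties.

The construction borrows several ideas. The displacements follow the parallel scheme of Besag and Clifford (1989); see also Barber and Ramdas (2026). Nuisance terms are removed by paired comparisons, as in the permutation test of Guan (2024), which builds on Lei and Bickel (2021). A small part of the error probability is spent on nuisance terms, as in Berger and Boos (1994). Smoothing bias is treated as in Donoho (1994) and Armstrong and Kolesár (2020).

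Section 2 presents the interval, its coverage, and its length. Section 3 gives the impossibility results, and Section 4 discusses limitations. All proofs are in the Web Appendices.

## 2 Methods

### 2.1 Setting

Treated units have locations $S_i$ in an open region $\Omega\subset\mathbb R^2$, contained in the disc of radius $R$ about the origin. The untaxed locations form a nonempty closed set $F$. The dose is $D(s)=\operatorname{dist}(s,F)$, and $D_i=D(S_i)$. Write the potential trend under dose $\delta$ as
$$Y_{i1}^{(1,\delta)}-Y_{i0}=\theta(\delta)+W_i(\delta),$$
where the mean of $W_i(\delta)$ among treated units does not depend on $\delta$. We observe this trend at $\delta=D_i$. For $\delta_0<\delta_1$, the target is the contrast of average dose effects on the treated,
$$\tau=ADT(\delta_1)-ADT(\delta_0)=\theta(\delta_1)-\theta(\delta_0).$$
The counterfactual untreated trend cancels from this contrast.

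**Assumption 1 (Enclosed City).** For some $\zeta>0$, $\max_{\partial\Omega}D\le\delta_0-5\zeta$ and $\max_{\overline\Omega}D\ge\delta_1+5\zeta$.

If $F$ is the complement of a bounded city $\Omega$, this holds for any two doses strictly between zero and the largest dose, whatever the shape of the city. Set
$$I=[\delta_0-3\zeta,\ \delta_1+3\zeta],\qquad c_*=\zeta/(2R).$$
Outside $\Omega$ we replace $D$ by $\min(D,\delta_0-5\zeta)$. The resulting function is 1-Lipschitz. If $D(s)\in I$, then $D(s)\ge2\zeta$ and the open disc of radius $2\zeta$ about $s$ lies in $\Omega$.

Covariates enter through adjusted trends $\tilde Y_i=Y_{i1}-Y_{i0}-\hat\mu(X_i)$. Here $\hat\mu$ is any fitted outcome model, such as one learned from control units.

**Assumption 2 (Smoothness and Adjustment).** For known $L,M>0$, the curve $\theta$ belongs to the class $\Theta$ of functions with $|\theta'|\le L$ and $M$-Lipschitz derivative. For a known $e\ge0$ and some fixed function $\bar\mu$,
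$$P\Big(\max_i|\hat\mu(X_i)-\bar\mu(X_i)|>e\Big)\le\alpha_0.$$

The function $\bar\mu$ need not be a correct model. If $\hat\mu$ is trained on independent data, one can condition on it and take $e=\alpha_0=0$.

Define the residual $U_i=W_i(D_i)-\bar\mu(X_i)$. We regard the pairs $(S_i,U_i)$ as the part in $\Omega$ of a locally finite marked point process $\Phi$ on the plane. We call $\Phi$ *stationary* if its law is invariant under translations, and *isotropic* if its law is also invariant under rotations.

### 2.2 Placebo-Border Interval

For weights $w=(w_i)$, write $w[Y]=\sum_iw_iY_i$ and $w[\theta\circ D]=\sum_iw_i\theta(D_i)$. Choose a bandwidth $h\le\zeta/2$, a bin width $\ell\le\zeta$, a displacement radius $r\le c_*\zeta$, and an integer $B\ge2/\alpha-1$.

**Placebo weights.** For a rigid motion $g$, let $D_g=D\circ g^{-1}$ be the dose after moving the map by $g$. We identify a vector with its translation, so $0$ is the identity and $ug$ means $g$ followed by translation by $u$.

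Let $w_g$ be the local linear weights at $\delta_1$ minus those at $\delta_0$, computed from the doses $D_g(S_i)$. The kernel $K$ is a continuous symmetric density on $[-1,1]$. Set $w_g=0$ if either fit is singular. The point estimate is $\hat\tau=w_0[\tilde Y]$. Define
$$\beta_g(\theta)=w_g[\theta\circ D_g]-\{\theta(\delta_1)-\theta(\delta_0)\},\qquad \bar b=\sup_\Theta|\beta_0|,\qquad \Delta_g=\sup_\Theta|\beta_g-\beta_0|.$$

**Transfer weights.** Let $J_p=[p\ell,(p+1)\ell)$ for $p\in\mathbb Z$. Given translations $u,u'$ and weights $w$ summing to zero, put
$$a_p=\sum_{i:\,D_u(S_i)\in J_p}w_i,\qquad A_p=\sum_{p'\le p}a_{p'},\qquad m=\Big\lfloor\frac{c_*|u-u'|}{2\ell}\Big\rfloor .$$
Let $\kappa$ be the probability mass function on $\mathbb Z$ proportional to $\max\{\min(j,m-j),0\}$, and set
$$\phi_{pq}=A_p\,\kappa(q-p)-A_{p-1}\,\kappa(q-p+1).$$
The transfer $T_{u,u'}w$ divides $\phi_{pq}$ equally among the units in the cell $\{D_u\in J_p,\ D_{u'}\in J_q\}$. If $m<2$, or a cell with $\phi_{pq}\ne0$ is empty, set $T_{u,u'}w=0$. Otherwise
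$$\sum_q\phi_{pq}=a_p,\qquad \sum_p\phi_{pq}=0. \tag{1}$$
Thus, up to binning, the transfer acts like $w$ on functions of $D_u$ and removes all functions of $D_{u'}$.

For weights summing to zero, define the allowance
$$\operatorname{al}(w)=\sup_{\theta\in\Theta}|w[\theta\circ D]|+e\|w\|_1 .$$
The interval is computed in four steps.

1. Independently of everything else, draw independent motions $G_j(s)=O_js+V_j$ for $j=0,\dots,B$, with $V_j$ uniform on the disc of radius $r/8$ about the origin. In the *translation version*, $O_j$ is the identity. In the *rotation version*, $O_j$ rotates by an independent angle uniform on $[-r/(8R),r/(8R)]$. Set $g_j=G_0^{-1}G_j$.

2. Draw $V'_0,\dots,V'_B$ independently and uniformly from the same disc, and set $t_l=V'_l-V'_0$.

3. For $1\le j,l\le B$, compute
$$x_{jl}=w_{g_j}-T_{0,t_l}w_{g_j},\qquad y_{jl}=T_{t_l,0}w_{t_lg_j},\qquad E_l=\max_j\big\{|y_{jl}[\tilde Y]|+\operatorname{al}(y_{jl})\big\}.$$

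4. Let $k=\lceil(1-\alpha)(B+1)\rceil+1$, and let $\operatorname{ord}_k$ denote the $k$th smallest value over $j=1,\dots,B$. Report $\hat\tau\pm\hat\chi$, where
$$\hat\chi=e\|w_0\|_1+\max_l\ \sup_{|b|\le\bar b}\ \operatorname{ord}_k\Big\{|x_{jl}[\tilde Y]+b|+\operatorname{al}(x_{jl})+\Delta_{g_j}+E_l\Big\}.$$

The quantity $x_{jl}[\tilde Y]$ is a placebo estimate with the effect curve removed, and $E_l$ bounds the noise introduced by removing it. Every motion used moves points of $\Omega$ by at most $r$, and every bin used lies in $I$. Hence all weights involve only observed units.

### 2.3 Finite-Sample Coverage

Let $\eta$ be the supremum of the total variation distance between the laws of $G\Phi$ and $\Phi$, over the motions $G$ that Step 1 can draw.

**Theorem 1 (Coverage).** *Under Assumptions 1 and 2,*
$$P(|\hat\tau-\tau|\le\hat\chi)\ge1-\alpha-\alpha_0-2\eta .$$
*In particular, coverage is at least $1-\alpha-\alpha_0$ for every stationary $\Phi$ in the translation version, and for every stationary isotropic $\Phi$ in the rotation version.*

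Web Appendix A contains the proof. The probability is over both the data and the random motions. Locations may cluster and may depend on the residuals. Residuals may have infinite variance and may be dependent across the whole city.

The theorem also gives a form of multiple robustness for inference. Suppose $W_i(\delta)=W_i$, so that units may differ in the level of their effect but share its dependence on dose. The same interval, in its translation version, is then protected in each of three situations.

* **Correct outcome model.** If $W_i=\bar\mu(X_i)+\varepsilon_i$ and $\{(S_i,\varepsilon_i)\}$ is stationary, then $\eta=0$. The covariates may vary arbitrarily with distance.
* **Stationary population.** If $\{(S_i,X_i,W_i)\}$ is stationary, then $\eta=0$ for every $\bar\mu$.
* **Imprecisely placed border.** Suppose the map $(\Omega,F)$ has a random offset whose conditional density $\pi$, given all locations, covariates, and potential outcomes, is continuously differentiable. In coordinates attached to the map, $\eta\le(r/16)\,E\!\int|\nabla\pi|$. Neither stationarity nor a correct model is needed, and $\pi$ need not be known. This parallels the imprecise control condition of Lee (2008).

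### 2.4 Interval Length

The remaining assumptions are used to evaluate length. Theorem 1 does not need them, and the procedure does not use the intensity, variance, or covariance functions that they introduce.

**Assumption 3 (Sampling).** Locations are Poisson with intensity $nf$, where $f$ is continuous and positive. Given the locations, the $U_i$ have a common mean and uniformly bounded variances, and
$$|\operatorname{Cov}(U_i,U_{i'})|\le c_n(|S_i-S_{i'}|)\qquad(i\ne i'),$$
where the functions $c_n$ are nonincreasing and uniformly bounded. Also $h=h_0n^{-1/5}$ for a constant $h_0>0$, $\ell=n^{-1/2}\log n$, $e=o(n^{-2/5})$, and $\alpha_0\to0$.

Define
$$v_n^2=\frac1{nh}+\int_0^{2R}c_n(x)\min(x/h,1)\,dx .$$
Up to a constant, this is the bound that Assumption 3 gives for the variance of an average over a strip of width $h$.

**Theorem 2 (Rate for Every Enclosed City).** *Under Assumptions 1–3, for fixed $B$ and $r$, either version satisfies $\hat\chi=O_p(v_n)$.*

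For independent residuals, $v_n\asymp n^{-2/5}$. This is the optimal order for intervals that are valid over $\Theta$, even when independence is known (Low, 1997).

To compare constants, let $\sigma_n^2$ be the true variance of $w_0[U]$ given the locations. Let $\operatorname{cv}_\alpha(b)$ be the $1-\alpha$ quantile of $|N(b,1)|$. The *oracle half-length* is
$$\chi^*=\sigma_n\operatorname{cv}_\alpha(\bar b/\sigma_n).$$
It belongs to the bias-aware local linear interval of an analyst who knows the entire covariance structure.

**Assumption 4 (Weak Dependence).** Up to a common constant, $U_i=\varepsilon_i+\xi_n(S_i)$, where:

(a) Given the locations, the $\varepsilon_i$ are independent, with mean zero, uniformly bounded third absolute moments, and variance $\varsigma^2(S_i)$ for a continuous positive function $\varsigma$.

(b) The field $\xi_n$ is centered, stationary, Gaussian, and independent of the locations and the $\varepsilon_i$. Its covariance satisfies $|\Gamma_n(z)|\le c_n(|z|)$.

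(c) For every fixed $x>0$, $c_n(x)=o(v_n^2)$. For some $c_0>0$, $P(\sigma_n\ge c_0v_n)\to1$.

Condition (c) holds when $\xi_n=0$. It also holds for Matérn fields of any fixed smoothness, with bounded variance and a range that tends to zero at any rate. Both cases are verified in Web Appendix D.

**Assumption 5 (Transversality).** One of the following holds:

(a) The translation version is used, and $\{s:D(s)\in I,\ \nabla D(s)=\nu\}$ has zero area for every unit vector $\nu$.

(b) The rotation version is used, and $\xi_n$ is isotropic.

Condition (a) is what we mean by contours with no flat pieces. It holds for distance to the nearest of finitely many untaxed stores, and for distance to the border of a strictly convex city. In both cases the displayed set lies on finitely many lines. Condition (b) places no further restriction on the map.

**Theorem 3 (Oracle Length).** *Under Assumptions 1–5, for every $\epsilon>0$,*
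$$\lim_{B\to\infty,\ r\to0}\ \limsup_{n\to\infty}\ P\Big(\Big|\frac{\hat\chi}{\chi^*}-1\Big|>\epsilon\Big)=0 .$$
*In the same iterated limit, coverage is at least $1-\alpha$, even if $f$ and $\varsigma$ are not constant.*

Theorems 2 and 3 are proved in Web Appendices B–D. The two intervals have the same center, so Theorem 3 says that they agree to first order. Its last statement covers independent effect heterogeneity whose variance changes with dose.

The correction is free because a placebo contour cuts across many true doses. Its contamination is therefore an average of $\theta$ over a range of doses, which can be estimated more precisely than $\theta$ at a single dose.

## 3 Limits of Inference under Stationarity

We now show that closely related problems admit no such result. In this section there are no covariates, and Assumption 1 is not imposed. Let $P_0$ be the law with $\theta=0$, Poisson locations of constant intensity $n$, and independent standard normal residuals.

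Call a possibly randomized confidence set $\mathcal C$ *admissible* if it has coverage at least $1-\alpha$ for all $\theta\in\Theta$ and all stationary $\Phi$, and is unchanged when a common constant is added to all trends. Write $|\mathcal C|$ for its Lebesgue measure.

**Theorem 4 (Impossibility).**

*(a) Straight border. If $D(s)=s_1+\text{constant}$ on $\Omega$, every admissible set for $\tau$ satisfies $E_0|\mathcal C|\ge2(1-\alpha)L(\delta_1-\delta_0)$ for all $n$.*

*(b) Level of the curve. Suppose control units, with trends $U_i$, are also observed in a disc of radius $R$ centered at distance $H>2R$ from the origin, so that the level of the curve is $\theta(\delta_1)$. If $\alpha<1-2R/H$, every admissible set for $\theta(\delta_1)$ satisfies $E_0|\mathcal C|=\infty$.*

*(c) Linear model. Suppose coverage is required only for $\theta(\delta)=\lambda\delta$ with $|\lambda|\le L$. For any map and any $\alpha\le1/16$, every admissible set for $\lambda$ satisfies*
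$$E_0|\mathcal C|\ge\min\Big\{L,\ \frac1{21R^2\sqrt{\alpha n}}\Big\}.$$

The proof is in Web Appendix E. The bound in (a) is attained by a procedure that ignores the data. In (c), the usual interval has length of order $\sqrt{\log(1/\alpha)/n}$. For the slope of a linear two-way fixed effects model, the asymptotic cost of allowing all stationary laws therefore grows without bound as $\alpha\to0$. Under the conditions of Theorem 3, the nonparametric contrast has no first-order cost at any fixed $\alpha$.

## 4 Discussion

For an enclosed city, finite-sample inference on contrasts of a distance effect curve needs no assumption on how spatial dependence decays. The level of the curve is different, since with one distant control city it requires assumptions beyond stationarity. This distinction is relevant to studies, such as that of the Philadelphia tax, that report both levels and contrasts.

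Stationarity remains a substantive condition. It takes the place of parallel trends between doses, and it concerns the joint distribution of locations and residuals rather than a mean. It excludes systematic residual trends in distance, and it generally excludes dose slopes that vary persistently over space. Theorem 1 bounds the resulting loss of coverage through $\eta$.

The length results are asymptotic, and we have not studied numerical performance. The explicit transfer weights need exact locations and many occupied cells, so we do not expect them to give short intervals with only 140 stores. The proof of Theorem 1 applies to any translation-equivariant rule for the transfer weights that uses only observed units, which leaves room to optimize them in small samples. Finally, for contours with flat pieces and without isotropy, we obtain the rate in Theorem 2 but do not know whether the oracle constant is attainable.

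## References

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11.

Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Annals of Statistics* 52. arXiv:2309.05482.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

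Hettinger, G., Lee, Y. and Mitra, N. (2024a). Multiply robust difference-in-differences estimation of causal effect curves for continuous exposures. arXiv:2401.14355.

Hettinger, G., Lee, Y. and Mitra, N. (2024b). A causal framework for evaluating drivers of policy effect heterogeneity using difference-in-differences. arXiv:2408.16670.

Kuratowski, K. (1968). *Topology*, Volume II. Academic Press.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. *Journal of Econometrics* 142.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Lotwick, H. W. and Silverman, B. W. (1982). Methods for analysing spatial processes of several types of points. *Journal of the Royal Statistical Society B* 44.

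Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mrkvička, T., Dvořák, J., González, J. A. and Mateu, J. (2021). Revisiting the random shift approach for testing in spatial statistics. *Spatial Statistics* 42. arXiv:1911.00240.

Müller, U. K. and Watson, M. W. (2022). Spatial correlation robust inference. *Econometrica* 90.

Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics* 207.

Takatsu, K. and Westling, T. (2025). Debiased inference for a covariate-adjusted regression function. *Journal of the Royal Statistical Society B* 87.

Wi, K., Kim, H., Mrkvička, T., Mateu, J. and Park, J. (2026). Robust nonparametric testing approaches for spatial regression. arXiv:2604.27569.

## Web Appendix A: Proof of Theorem 1

Fix the true $\theta$ and define
$$\mathcal H(g)=|w_g[U]+\beta_g(\theta)|,\qquad \mathcal E(u,u')=\max_{1\le j\le B}|(T_{u,u'}w_{ug_j})[U]| .$$

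**First comparison.** Moving the point pattern and the map together leaves all weights unchanged. So $(\mathcal H(g_j))_{j=0}^B$ computed from $\Phi$ equals $(\mathcal H(G_j))_{j=0}^B$ computed from $G_0\Phi$. Conditioning on the motions shows that replacing $G_0\Phi$ by $\Phi$ changes any probability by at most $\eta$. After this replacement the vector is exchangeable. At most $B+1-k$ of its entries can strictly exceed $k$ other entries. Hence, except with probability $(B+1-k)/(B+1)+\eta$,
$$\mathcal H(0)\le\operatorname{ord}_k\mathcal H(g_j). \tag{A1}$$

**Second comparison.** Condition on $g_1,\dots,g_B$, which leaves the law of $\Phi$ unchanged. The array $(\mathcal E(t_l,t_{l'}))$ computed from $\Phi$ equals $(\mathcal E(V'_l,V'_{l'}))$ computed from $\Phi+V'_0$. Replacing $\Phi+V_0'$ by $\Phi$ costs at most $\eta$ and makes the array jointly exchangeable. At most one index $l$ can have its $(l,l')$ entry strictly larger than its $(l',l)$ entry for every $l'\neq l$. Hence, except with probability $1/(B+1)+\eta$,
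$$\mathcal E(0,t_l)\le\mathcal E(t_l,0)\quad\text{for some }l\ge1. \tag{A2}$$

**Conclusion.** Except with probability $\alpha_0$, we have $|\tilde Y_i-\theta(D_i)-U_i|\le e$ for all observed units. Then $|w[\tilde Y]-w[U]|\le\operatorname{al}(w)$ for all weights used. Suppose this event, (A1), and (A2) all hold, and take $l$ from (A2). Then
$$\mathcal E(0,t_l)\le\max_j|y_{jl}[U]|\le E_l.$$
Since $w_{g_j}=x_{jl}+T_{0,t_l}w_{g_j}$,
$$\mathcal H(g_j)\le|x_{jl}[\tilde Y]+\beta_0(\theta)|+\operatorname{al}(x_{jl})+\Delta_{g_j}+E_l .$$
As $|\beta_0(\theta)|\le\bar b$, (A1) gives $|\hat\tau-\tau|\le e\|w_0\|_1+\mathcal H(0)\le\hat\chi$. The total failure probability is at most
$$1-\frac{k-1}{B+1}+\alpha_0+2\eta\le\alpha+\alpha_0+2\eta.\qquad\square$$

For the imprecisely placed border, condition on the population. Translating $\Phi$ by $x$ then amounts to translating the offset by $-x$. The total variation distance is at most $\frac12\int|\pi(\cdot+x)-\pi|\le\frac{|x|}2\int|\nabla\pi|$, and $|x|\le r/8$.

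## Web Appendix B: Geometry of Distance Contours

We write $|\cdot|$ also for length and area. The symbols $c$ and $C$ denote positive constants that do not depend on $n$.

**Lemma 1.** *Under Assumption 1, let $J,J'\subset I$ be intervals.*

*(a) For every disc $\mathcal B$ of radius $x$, $|\mathcal B\cap\{D\in J\}|\le Cx|J|$.*

*(b) For every rigid motion $g$ and $\gamma\in(0,1)$,*
$$\big|\{D\in J,\ D_g\in J',\ |\det(\nabla D,\nabla D_g)|\ge\gamma\}\big|\le C_\gamma|J||J'|,$$
*where $C_\gamma$ does not depend on $g$.*

*(c) If $0<|t|\le c_*\zeta$ and $|d-d'|\le c_*|t|/2$ for all $d\in J$ and $d'\in J'$, then*
$$|\{D\in J,\ D_t\in J'\}|\ge|J||J'|.$$

*Proof of (a) and (b).* The function $D$ is differentiable almost everywhere. At a differentiability point $s$ with $D(s)\in I$ and nearest point $y\in F$, we have $\nabla D(s)=(s-y)/|s-y|$. For every $s'$,
$$D(s')\le|s'-y|\le D(s)+\nabla D(s)\cdot(s'-s)+|s'-s|^2/(4\zeta).$$
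Given $\gamma'>0$, partition these points into finitely many Borel pieces of diameter at most $2\zeta\gamma'$, on each of which $\nabla D$ is within $\gamma'/2$ of a fixed unit vector $\nu$. Applying the last inequality in both directions gives, within a piece,
$$|D(s')-D(s)-\nu\cdot(s'-s)|\le\gamma'|s'-s|. \tag{B1}$$

For (a), take $\gamma'=1/2$. On a line parallel to $\nu$, the points of a piece with $D\in J$ form a set of diameter at most $2|J|$. By Fubini's theorem, each piece contributes area at most $4x|J|$.

For (b), take $\gamma'=\gamma/10$ and use the images of the pieces under $g$ for $D_g$. Suppose the intersection of two pieces, with vectors $\nu$ and $\nu'$, meets the set in (b). Then $|\det(\nu,\nu')|\ge0.8\gamma$, so the matrix with rows $\nu,\nu'$ has smallest singular value at least $0.8\gamma/\sqrt2$. By (B1), the map $(D,D_g)$ multiplies distances on this intersection by at least $0.4\gamma$. Its inverse is Lipschitz, so the preimage of $J\times J'$ has area at most $(2.5/\gamma)^2|J||J'|$. Sum over the pairs of pieces.

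*Proof of (c).* We first show that, for $d\in I$ and $d'\in[d-c_*|t|/2,d]$, some $s$ satisfies
$$D(s)=d,\qquad D(s+t)=d'. \tag{B2}$$

*A point where the shifted dose is lower.* Let $\hat t=t/|t|$, let $s^*$ maximize $D$, and put $z_a=s^*+a\hat t$. The function $D(z_a)-(d+\zeta-c_*a)$ is positive at $a=0$. It is negative at $a=2R$, where $z_a\notin\Omega$. Let $a_0$ be its first zero, let $y\in F$ be nearest to $z_{a_0}$, and let $\nu$ be the unit vector from $z_{a_0}$ toward $y$.

The function $|z_a-y|+c_*a$ exceeds $d+\zeta$ for $a<a_0$ and equals it at $a_0$. Its derivative at $a_0$ is therefore nonpositive, which gives $\nu\cdot\hat t\ge c_*$.

Put $s_0=y-d\nu$. On the segment from $z_{a_0}$ to $s_0$, the distance to $F$ equals $|\cdot-y|\ge d$. This segment cannot meet $\partial\Omega$, so $D(s_0)=d$. Moreover,
$$D(s_0+t)\le|t-d\nu|\le d-\nu\cdot t+\frac{|t|^2}{2d}\le d-\frac{c_*|t|}2 .$$

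*A connected contour through this point.* Let $\mathcal A$ be the component of $\{D>d\}$ containing $s^*$. It is bounded, and the path through $z_{a_0}$ shows that $s_0\in\overline{\mathcal A}$. The open disc of radius $d$ about $y$ misses $\overline{\mathcal A}$. Let $\mathcal O$ be the component of $\mathbb R^2\setminus\overline{\mathcal A}$ containing that disc, and set $\Sigma=\partial\mathcal O$. Then $s_0\in\Sigma\subset\partial\mathcal A\subset\{D=d\}$.

The complement of $\mathcal O$ is connected. Indeed, it is the union of $\overline{\mathcal A}$ and the closures of the other components, each of which meets $\overline{\mathcal A}$. The plane is unicoherent, meaning that two closed connected sets that cover it have connected intersection (Kuratowski, 1968). Applying this to $\overline{\mathcal O}$ and $\mathbb R^2\setminus\mathcal O$ shows that $\Sigma$ is connected.

*A point where the shifted dose is unchanged.* One of $\mathcal O$ and its complement is bounded; call it $\mathcal K$. It has boundary $\Sigma$ and contains an open disc of radius $2\zeta>|t|$. Starting from the center of that disc, move in direction $-\hat t$ until first reaching a point $s\in\Sigma$. Then $s+t$ is interior to $\mathcal K$. On the other hand, a maximizer $s$ of $s\cdot\hat t$ over $\overline{\mathcal K}$ belongs to $\Sigma$ and has $s+t\notin\overline{\mathcal K}$. The connected set $\Sigma+t$ must therefore meet $\Sigma$.

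Thus, on $\Sigma$, the continuous function $D(\cdot+t)$ takes the value $d$ and a value at most $d-c_*|t|/2$. The intermediate value theorem gives (B2).

Applying (B2) with $t$ and with $-t$ shows that the image of $(D,D_t)$ contains $J\times J'$. This map is Lipschitz and its Jacobian has absolute value at most one, so the area formula gives (c). $\square$

Parts (a) and (c), the latter with $|t|=c_*\zeta$, also show that the area distribution of $D$ has a density on $I$ that is bounded above and away from zero.

## Web Appendix C: Proof of Theorem 2

**A variance bound.** Call $\Lambda=\lambda\circ D_g$ an *envelope* if $g$ is one of the motions used and $\lambda$ is a nonnegative step function supported in $I$, with $\lambda\le C/h$ and $\int\lambda\le C$. By Lemma 1(a), its integral over a disc of radius $x$ is at most
$$C\min(x^2/h,x)\le 2C\int_0^x\min(z/h,1)\,dz .$$
Since $c_n$ is nonincreasing, integrating over its superlevel sets gives
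$$\sup_{s\in\Omega}\int\Lambda(s')\,c_n(|s-s'|)\,ds'\le Cv_n^2. \tag{C1}$$

For nonnegative functions $A,A'$ supported in $\Omega$, define
$$Q(A,A')=\frac1{n^2}\Big\{\sum_iA(S_i)A'(S_i)+\sum_{i\ne i'}A(S_i)A'(S_{i'})\,c_n(|S_i-S_{i'}|)\Big\}.$$
Suppose $w,w'$ each sum to zero, with $|w_i|\le A(S_i)/n$ and $|w'_i|\le A'(S_i)/n$. Given locations and motions, $w[U]$ and $w'[U]$ are centered, and their covariance is at most $CQ(A,A')$ in absolute value. For an envelope $\Lambda$, the Mecke formula and (C1) give, conditionally on the motions,
$$E\,Q(A,\Lambda)\le Cv_n^2\int A. \tag{C2}$$

**Placebo weights.** Let $P_g=\{\min_{a=0,1}|D_g-\delta_a|\le h\}$, and let $\Lambda_g=h^{-1}1_{P_g}$, which is an envelope. With $z_i=(D_g(S_i)-\delta_a)/h$, the Gram matrix at $\delta_a$ is
$$(nh)^{-1}\sum_iK(z_i)(1,z_i)^\top(1,z_i).$$
By the density bounds in Web Appendix B, its expectation has eigenvalues bounded above and away from zero. Its entries have variance $O(1/(nh))$. Hence, with probability tending to one,
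$$|w_{g,i}|\le C\Lambda_g(S_i)/n,\qquad\|w_g\|_1\le C,\qquad\bar b+\Delta_g\le Ch^2\le Cv_n. \tag{C3}$$
The last bound uses the fact that local linear weights reproduce linear functions. These constants do not depend on $B$ or $r$.

**Transfer weights.** We may restrict attention to $\min_{l\ge1}|t_l|\ge t_*$ for a fixed $t_*>0$, because the excluded probability vanishes as $t_*\to0$. Constants for transfer weights may depend on $t_*$. Now $m\asymp1/\ell$, so $\max\kappa\le C\ell$ and $\max_j|\kappa(j+1)-\kappa(j)|\le C\ell^2$.

Consider $T_{u,u'}w_{ug_j}$ with $\{u,u'\}=\{0,t_l\}$. For the bins used, put
$$\lambda_p=\frac{|P_{g_j}\cap\{D\in J_p\}|}{h\ell}.$$
The numerator is also the area of $P_{ug_j}\cap\{D_u\in J_p\}$. Lemma 1(a) gives $\lambda_p\le C/h$ and $\sum_p\ell\lambda_p\le C$.

If $\phi_{pq}\ne0$, then $0\le q-p\le m-1$, so Lemma 1(c) shows that the cell has area at least $\ell^2$. There are $O(n)$ cells, and $n\ell^2=\log^2n$. By Poisson tail bounds and a union bound, with probability tending to one:

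* every such cell contains at least $cn\ell^2$ units;
* every set $P_{ug_j}\cap\{D_u\in J_p\}$ contains at most $Cn(h\ell\lambda_p+\ell^2)$ units.

With (C3) and $\ell\le h$, the second statement gives $|a_p|\le C\ell(1+\lambda_p)$. Also $|A_p|\le C$, and
$$\phi_{pq}=a_p\kappa(q-p)+A_{p-1}\{\kappa(q-p)-\kappa(q-p+1)\}.$$
Hence $|\phi_{pq}|\le C\ell^2(1+\lambda_p)$. It follows that
$$|(T_{u,u'}w_{ug_j})_i|\le C\Lambda(S_i)/n,\qquad\|T_{u,u'}w_{ug_j}\|_1\le C, \tag{C4}$$
where $\Lambda=\sum_p(1+\lambda_p)1\{D_u\in J_p\}$ is an envelope.

**Conclusion.** By (1), both $x_{jl}$ and $y_{jl}$ sum to zero within each bin of the true dose. Therefore, with probability tending to one,
$$\operatorname{al}(x_{jl})+\operatorname{al}(y_{jl})+e\|w_0\|_1\le C(L\ell+e)=o(v_n). \tag{C5}$$
By (C2)–(C4), $x_{jl}[U]$ and $y_{jl}[U]$ are $O_p(v_n)$. By (C5), the same holds with $\tilde Y$ in place of $U$. All of the finitely many terms defining $\hat\chi$ are thus $O_p(v_n)$. $\square$

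## Web Appendix D: Proof of Theorem 3

Until the last step, $B$ and $r$ are fixed. Write $Z_j=w_{g_j}[U]$.

**Step 1: Contours are rarely close to parallel.** Define
$$m_\gamma(g)=h^{-1}\big|\{s\in P_g:|\det(\nabla D(s),\nabla D_g(s))|<\gamma\}\big|.$$
Let $g=G_0^{-1}G_1$, with rotation part $O$. Substitute $s=gx$, so that $x\in P_0$ and $\nabla D_g(s)=O\nabla D(x)$. Given the rotations, $gx$ has density at most $C/r^2$, and $D(gx)\in I$. Since the strip $P_0$ has area at most $Ch$,
$$E\,m_\gamma(g)\le\psi(\gamma):=\frac C{r^2}\sup_{|\nu|=1}E\big|\{s:D(s)\in I,\ |\det(\nabla D(s),O\nu)|<\gamma\}\big|.$$
This bound does not depend on $n$, and $\psi(\gamma)\to0$ as $\gamma\to0$. Under Assumption 5(a), the reason is that a finite atomless measure on the circle gives uniformly small mass to short arcs. Under Assumption 5(b), it follows from Fubini's theorem and the bounded density of the rotation angle.

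**Step 2: The transfers are negligible.** For fixed $x_0>0$ and $h\le x_0$,
$$E\,Q(1_\Omega,1_\Omega)\le C\Big\{\frac1n+\int_0^{2R}x\,c_n(x)\,dx\Big\}\le C\{(h+x_0)v_n^2+c_n(x_0)\}.$$
By Assumption 4(c), and because $x_0$ is arbitrary, this expectation is $o(v_n^2)$.

Split $\lambda_p=\lambda'_p+\lambda''_p$, where $\lambda'_p$ counts the area on which $|\det(\nabla D,\nabla D_{g_j})|\ge\gamma$. Lemma 1(b) gives $\lambda'_p\le C_\gamma$, and $\sum_p\ell\lambda''_p\le m_\gamma(g_j)$. The envelope in (C4) therefore splits as $\Lambda'+\Lambda''$, with $\Lambda'\le C_\gamma1_\Omega$ and $\int\Lambda''\le Cm_\gamma(g_j)$. By (C2),
$$E\,Q(\Lambda,\Lambda)\le C_\gamma^2\,E\,Q(1_\Omega,1_\Omega)+2E\,Q(\Lambda'',\Lambda)\le\{C_\gamma^2\,o(1)+C\psi(\gamma)\}v_n^2 .$$
Let $n\to\infty$ and then $\gamma\to0$. Every transfer applied to $U$ is thus $o_p(v_n)$. Together with (C5), this gives
$$\hat\chi=\sup_{|b|\le\bar b}\operatorname{ord}_k\{|Z_j+b|+\Delta_{g_j}\}+o_p(v_n). \tag{D1}$$

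**Step 3: The placebo statistics decorrelate.** Fix $j\ne j'$ and $0<x_0\le\zeta$. Write $\Lambda_{g_j}=A+A'$, where $A$ is its restriction to points within $x_0$ of $P_{g_{j'}}$. At these points, $D_{g_{j'}}$ is within $h+x_0$ of $\delta_0$ or $\delta_1$. Lemma 1(b) gives
$$\int A\le C_\gamma(h+x_0)+m_\gamma(g_{j'}^{-1}g_j).$$
The motion $g_{j'}^{-1}g_j=G_{j'}^{-1}G_j$ has the law considered in Step 1. The support of $A'$ is at distance at least $x_0$ from $P_{g_{j'}}$. Hence
$$E\,Q(\Lambda_{g_j},\Lambda_{g_{j'}})\le Cv_n^2\{C_\gamma(h+x_0)+\psi(\gamma)\}+Cc_n(x_0).$$
Let $n\to\infty$, then $x_0\to0$, then $\gamma\to0$. The covariance of $Z_j$ and $Z_{j'}$ given locations and motions is therefore $o_p(v_n^2)$.

**Step 4: The placebo variances match.** Let $\omega$ be the sum of the moduli of continuity of $f$ and $\varsigma^2$ on $\overline\Omega$ at distance $r$. In this step and the next two, the constants $C$ do not depend on $B$ or $r$.

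Fix $g=g_j$. Let $q_g(s)/n$ be the weight function obtained by replacing the Gram matrices with their expectations. Then $|q_g|\le C\Lambda_g$ and $|nw_{g,i}-q_g(S_i)|\le o_p(1)\Lambda_g(S_i)$, uniformly in $i$. After substituting $s=gx$, the expected Gram matrices differ from those at $g=0$ only in having $f(gx)$ in place of $f(x)$. Thus
$$|q_g(gx)-q_0(x)|\le C\omega\Lambda_0(x). \tag{D2}$$

By (C2), the conditional variance $\sigma_{nj}^2$ of $Z_j$ equals $\mathcal V_g+o_p(v_n^2)$, where
$$\mathcal V_g=\frac1{n^2}\sum_iq_g(S_i)^2\{\varsigma^2(S_i)+\Gamma_n(0)\}+\frac1{n^2}\sum_{i\ne i'}q_g(S_i)q_g(S_{i'})\Gamma_n(S_i-S_{i'}).$$
In either version, $\Gamma_n(gx-gx')=\Gamma_n(x-x')$. The Mecke formula, (D2), and (C1) then give $|E\mathcal V_g-E\mathcal V_0|\le C\omega v_n^2$.

For a symmetric kernel $\varphi$ and a Poisson process with intensity measure $\mu$, the sum $\sum_{i\ne i'}\varphi(S_i,S_{i'})$ has variance
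$$4\int\Big(\int\varphi\,d\mu\Big)^2d\mu+2\iint\varphi^2\,d\mu\,d\mu$$
(Last and Penrose, 2017). Treating the single sum separately and using (C1), we obtain
$$\operatorname{Var}(\mathcal V_g)\le C\Big\{\frac1{(nh)^3}+\frac{v_n^4}{nh}+\frac{v_n^2}{(nh)^2}\Big\}=o(v_n^4).$$
Since $\sigma_n\ge c_0v_n$ with probability tending to one,
$$|\sigma_{nj}/\sigma_n-1|\le C\omega+o_p(1). \tag{D3}$$

**Step 5: The placebo biases match.** For large $n$, the two kernel windows are disjoint. Taylor's formula gives $\beta_g(\theta)=\int\theta''(z)\,b_g(z)\,dz$. Here $b_g$ vanishes outside the windows and, for $|z-\delta_a|\le h$,
$$b_g(z)=\sum_{i:\,|D_g(S_i)-\delta_a|\le h}w_{g,i}\,|D_g(S_i)-z|\;1\{z\text{ lies between }\delta_a\text{ and }D_g(S_i)\}.$$
Replacing $w_{g,i}$ by $q_g(S_i)/n$ changes this by $o_p(h)$, uniformly in $z$. The resulting Poisson sum has standard deviation $O(h/\sqrt{nh})$. By (D2), its mean differs from that at $g=0$ by at most $C\omega h$. Integrating over the two windows gives
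$$\Delta_g\le M\int|b_g-b_0|\le\{C\omega+o_p(1)\}h^2\le\{C\omega+o_p(1)\}\sigma_n. \tag{D4}$$

**Step 6: The quantiles converge.** Take $r$ small enough that $C\omega<1/2$ in the bounds used here. Put $N_j=Z_j/\sigma_{nj}$. Given locations and motions, the vector $(N_j)$ is a Gaussian vector plus an independent sum of independent centered vectors. By (C3), the third absolute moments of these summands total $O_p\{(nh)^{-2}v_n^{-3}\}=o_p(1)$. Lindeberg's replacement argument and Step 3 show that the conditional law of $(N_0,\dots,N_B)$ converges in probability to that of independent standard normals.

By (C3), $\bar b/\sigma_n\le C$ with probability tending to one. For $b'=b/\sigma_n$, (D3) and (D4) give
$$\Big|\frac{|Z_j+b|+\Delta_{g_j}}{\sigma_n}-|N_j+b'|\Big|\le\{C\omega+o_p(1)\}(1+|N_j+b'|),$$
uniformly in $j$ and $|b|\le\bar b$. The same bound holds for the $k$th order statistics, since $x\mapsto x\pm a(1+x)$ is increasing for $0\le a<1$.

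The variable
$$\sup_{|b'|\le C}\big|\operatorname{ord}_k|N_j+b'|-\operatorname{cv}_\alpha(b')\big|$$
is a continuous function of $(N_j)$. Its limit law as $n\to\infty$ does not depend on $r$. By the Glivenko–Cantelli theorem and $k/B\to1-\alpha$, that law concentrates at zero as $B\to\infty$. Also $\operatorname{cv}_\alpha(b')$ is positive and increasing in $|b'|$, and $\omega\to0$ as $r\to0$. Substituting into (D1) proves the length statement.

Finally, $\hat\tau-\tau=\sigma_nN_0+\beta_0(\theta)+o_p(\sigma_n)$ with $|\beta_0(\theta)|\le\bar b$. Conditional normality shows that $\hat\tau\pm(1-\epsilon)\chi^*$ has limiting coverage at least $1-\alpha-C\epsilon$. The coverage statement follows. $\square$

**Verification of Assumption 4(c).** The weights at $\delta_1$ sum to one and, with probability tending to one, involve at most $Cnh$ units. The $\varepsilon_i$ therefore contribute at least $c/(nh)$ to $\sigma_n^2$. This settles the case $\xi_n=0$, with $c_n=0$.

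Now let $\xi_n(s)=a_n\xi(s/\rho_n)$, where $\xi$ is a Matérn field, $a_n>0$ is bounded, and $\rho_n\to0$. We may take $c_n(x)=Ca_n^2\exp(-cx/\rho_n)$. With $\varrho=\max(h,\rho_n)$,
$$v_n^2\asymp(nh)^{-1}+a_n^2\rho_n^2/\varrho ,$$
so $c_n(x)=o(v_n^2)$ for each fixed $x>0$.

Let $\varphi$ be the indicator of $\{|D-\delta_1|\le2\varrho\}$, smoothed by a mollifier of radius $\varrho$. For large $n$, $w_0[\varphi]=1$ whenever the fits are nonsingular. Lemma 1(a) gives $\|\nabla^j\varphi\|_2^2\le C_j\varrho^{1-2j}$ for all $j\ge0$. The spectral density of $\xi_n$ at frequency $z$ is at least $ca_n^2\rho_n^2(1+\rho_n^2|z|^2)^{-p}$ for some integer $p$. Fourier inversion and the Cauchy–Schwarz inequality give, conditionally on the locations,
$$1=w_0[\varphi]^2\le C\operatorname{Var}(w_0[\xi_n])\sum_{j=0}^p\frac{\rho_n^{2j}\varrho^{1-2j}}{a_n^2\rho_n^2}\le C\operatorname{Var}(w_0[\xi_n])\,\frac{\varrho}{a_n^2\rho_n^2}.$$
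Hence $\sigma_n\ge c_0v_n$ with probability tending to one.

## Web Appendix E: Proof of Theorem 4

In each part, locations are homogeneous Poisson and $U_i=\varepsilon_i+\xi(S_i)$, with independent standard normal $\varepsilon_i$. The field $\xi$ is a periodic function with an independent uniform offset $T$, so $\Phi$ is stationary. We use the identity $E_0|\mathcal C|=\int P_0(z\in\mathcal C)\,dz$, with $P_0$ the law defined in Section 3.

(a) Take $\theta(\delta)=\lambda\delta$ with $|\lambda|\le L$. Let $\xi(s)=-\lambda\{(s_1+T)\bmod H\}$, with $T$ uniform on $[0,H]$. With probability at least $1-2R/H$, the field has no jump across $\Omega$. The observed trends then equal $\varepsilon_i$ plus a common constant. Admissibility gives
$$\alpha\ge(1-2R/H)\,P_0\{\lambda(\delta_1-\delta_0)\notin\mathcal C\}.$$
Let $H\to\infty$ and integrate over the possible values of the contrast.

(b) Choose coordinates so that the control disc is centered at $(H,0)$. For any $\lambda\in\mathbb R$ and integer $p\ge2$, take $\theta\equiv\lambda$ and
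$$\xi(s)=\lambda\{\lfloor(s_1+T)/H\rfloor\bmod p\},$$
with $T$ uniform on $[0,pH]$. With probability at least $(1-2R/H)(1-1/p)$, the field is constant on each disc and is larger by $\lambda$ on the control disc. All trends then equal $\varepsilon_i$ plus a common constant. Letting $p\to\infty$ gives
$$P_0(\lambda\in\mathcal C)\ge1-\frac{\alpha}{1-2R/H}>0$$
for every real $\lambda$, so the expected length is infinite.

(c) Let $\tilde D$ be the periodic extension of $\operatorname{dist}(\cdot,F)$ from $[-2R,2R)^2$, and let $T$ be uniform on this square. Take $\theta(\delta)=\lambda\delta$ and $\xi(s)=-\lambda\tilde D(s+T)$.

The event $\|T\|_\infty\le4R\sqrt\alpha$ has probability $4\alpha$. Because $4R\sqrt\alpha\le R$, on this event each observed trend has conditional mean at most $4\sqrt{2\alpha}\,R|\lambda|$ in absolute value. Given such a $T$, the Kullback–Leibler divergence of the data law from $P_0$ is at most $16\pi nR^4\alpha\lambda^2$.

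Suppose $|\lambda|\le\min\{L,(21R^2\sqrt{\alpha n})^{-1}\}$. Pinsker's inequality then bounds the total variation distance by $1/4$. Coverage requires
$$\alpha\ge4\alpha\{P_0(\lambda\notin\mathcal C)-1/4\},$$
so $P_0(\lambda\in\mathcal C)\ge1/2$. Integrating over these values of $\lambda$ gives the bound. $\square$
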